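# Computing Boolean Functions via Channels: A Short Proof with Matching Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter encodes $m$ bits into $n$ channel uses, and the receiver evaluates a Boolean function of these bits that the transmitter does not know. Zhu and Frey proved achievability and converse theorems for functions of Hamming weight $S$, in six regimes of growth of $S$. We give a short, self-contained proof of both theorems for every channel with a finite input alphabet and positive Shannon capacity, with or without memory. One argument in each direction covers all six regimes. For achievability we use the one-probe membership scheme of Buhrman, Miltersen, Radhakrishnan and Venkatesh, which we derive from a union bound and a recursion. For the converse we count decoding sets on a random sample of outputs, without using any theorem on identification. The rates we achieve equal the upper bounds of Zhu and Frey, so those bounds are the computation capacities.

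## I. Introduction

A card reader at a door scans an $m$-bit badge number and reports to a controller over a noisy link. The controller keeps a list of at most $S$ revoked badges, which the reader never sees. It needs to learn a single bit: whether the badge is on the list.

This is an instance of the Boolean function computation (BFC) problem of Zhu and Frey [1]. The list is the preimage of $1$ under a Boolean function, and its size is the Hamming weight of that function. The question is how large $m$ can be, given $n$ uses of a channel of Shannon capacity $C$. The case $S=1$ is the identification problem of Ahlswede and Dueck [2], and general $S$ is Ahlswede's $K$-identification problem [3].

The main result of [1] is a pair of achievability and converse theorems for six growth rates of $S$. Its achievability proof builds sets with small pairwise intersections and tunes their parameters case by case. Its converse extracts a subfamily of functions by Gilbert's bound, converts the code into an identification code, and quotes the strong converse for identification. A later paper [4] unifies the bounds: up to an arbitrarily small change of the exponent, $mS^2\le 2^{nC}$ is sufficient and $mS\le 2^{nC}$ is necessary. The Reed–Solomon codes of [5] are explicit and easy to analyze, but they reach only the rate $C/2$ for constant $S$, where the theorem requires $C$.

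The quoted identification converse is itself a substantial result, first proved by Han and Verdú [6] by approximating the encoders. The work closest to our converse is that of Watanabe [7]. Building on Steinberg [8], he treats identification over general channels using soft covering, a minimax theorem and the information-spectrum capacity formula.

We prove both theorems of [1] from two finite-length statements.

- A transmission code with $O(mS)$ codewords suffices to compute every function of weight at most $S$. The implied constant depends only on the error probability.
- Over a finite input alphabet, a BFC code for any class $\mathcal F$ satisfies $\log|\mathcal F|=O(nM^*)$. Here $M^*$ is the largest size of a transmission code at a fixed error level exceeding the sum of the two BFC errors.

For weights $1\le S\le 2^{m-1}$, the quantity $\log|\mathcal F|$ is essentially $mS$, so the two statements match. The six cases then enter only through the growth of $\log(mS)$. From information theory we use nothing beyond the definition of Shannon capacity.

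The combinatorial content of the first statement is due to Buhrman, Miltersen, Radhakrishnan and Venkatesh [9]. Our contribution there is to apply it to this problem and to give a compact proof. The second statement combines classical ideas, credited in Section V, in a way that we have not seen before.

We write $[M]=\{1,\dots,M\}$. The symbols $\log$ and $\ln$ denote binary and natural logarithms.

## II. Problem formulation

Let $\mathcal X$ be a finite set and $\mathcal Y$ a measurable space. A channel specifies a distribution $W(\cdot|x)$ on $\mathcal Y^n$ for each $n$ and each $x\in\mathcal X^n$. It need not be memoryless. For a distribution $Q$ on $\mathcal X^n$, put $QW(D)=\sum_xQ(x)W(D|x)$.

The Hamming weight of $f:\{0,1\}^m\to\{0,1\}$ is $|f^{-1}[1]|$. Let $\mathcal F_m(S)$ and $\mathcal F_m(\le S)$ be the classes of functions of weight exactly $S$ and at most $S$. The next two definitions come from [1].

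**Definition 1 (BFC code).** An $(n,m,\mathcal F,\lambda_1,\lambda_2)$ BFC code assigns a distribution $Q_i$ on $\mathcal X^n$ to each $i\in\{0,1\}^m$ and a set $D_f\subseteq\mathcal Y^n$ to each $f\in\mathcal F$, so that
$$Q_iW(D_f^c)\le\lambda_1\ \text{ if } f(i)=1,\qquad Q_iW(D_f)\le\lambda_2\ \text{ if } f(i)=0.$$

**Definition 2 (Rate and capacity).** Fix a class $\mathcal F$ for each $m$, and a scaling function $L(R,n)$. A rate $R$ is *achievable* if, for all $\lambda_1,\lambda_2>0$, all $R'<R$ and all large $n$, an $(n,m,\mathcal F,\lambda_1,\lambda_2)$ BFC code exists for some $m>L(R',n)$. The *computation capacity* $C_{\rm BFC}$ is the supremum of the achievable rates.

### A. Transmission codes

A transmission code of size $M$ consists of words $u_1,\dots,u_M\in\mathcal X^n$ and disjoint sets $E_1,\dots,E_M\subseteq\mathcal Y^n$. Its error probabilities are the numbers $W(E_k^c|u_k)$. For $\epsilon\in(0,1)$, let $M^*(n,\epsilon)$ be the largest size of a code whose average error is at most $\epsilon$. It is finite, since $\sum_kW(E_k|u_k)\le|\mathcal X|^n$. The Shannon capacity is
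$$C=\inf_{0<\epsilon<1}\ \liminf_{n\to\infty}\frac1n\log M^*(n,\epsilon).$$

Discarding the worse half of a code turns average error $\epsilon$ into maximal error at most $2\epsilon$. The definition therefore gives two facts.

- **(T1)** For all $\epsilon,\delta>0$ and all large $n$, there is a code of size at least $2^{n(C-\delta)}$ with maximal error at most $\epsilon$.
- **(T2)** For every $\delta>0$, there is an $\epsilon\in(0,1)$ such that $M^*(n,\epsilon)\le2^{n(C+\delta)}$ for infinitely many $n$.

### B. Weights and scaling functions

For an integer weight $S=S(m)$ and a scaling function $L$, put
$$\phi(m)=\log\big(mS(m)\big),\qquad m_n(R)=\lfloor L(R,n)\rfloor+1 .$$
Thus $m_n(R)$ is the least integer exceeding $L(R,n)$.

**Definition 3 (Exponent).** Suppose that $S(m)$ is positive and nondecreasing for large $m$, and that $L$ is nondecreasing in $R$. An increasing bijection $\psi$ of $(0,\infty)$ is the *exponent* of $(S,L)$ if, for every $R>0$,
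$$m_n(R)\to\infty\quad\text{and}\quad \frac1n\,\phi\big(m_n(R)\big)\to\psi(R).\tag{1}$$

Table I lists the six pairs of [1], with weights rounded down. Each has an exponent, which is found by substituting $m\sim L(R,n)$ into the column for $\phi$. In Case 5 this uses $\log(Rn\log n)\sim\log n$.

### C. Connection to set membership

A one-probe membership scheme [9] stores a set $F$ as a bit array. It answers the query "is $i\in F$?" by reading one randomly chosen position, whose distribution depends only on $i$. Such a scheme gives a BFC code for a noiseless channel: the receiver holds the array for $F=f^{-1}[1]$, and the transmitter sends the position to be read.

## III. Main result

In both theorems, the channel has a finite input alphabet and Shannon capacity $C>0$, and the pair $(S,L)$ has exponent $\psi$.

**Theorem 1 (Achievability).** *The rate $\psi^{-1}(C)$ is achievable for $\mathcal F_m(\le S)$ with the scaling function $L$.*

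**Theorem 2 (Converse).** *If $S(m)\le2^{m-1}$ for all large $m$, then $C_{\rm BFC}\le\psi^{-1}(C)$ for $\mathcal F_m(S)$ with the scaling function $L$.*

Since $\mathcal F_m(S)\subseteq\mathcal F_m(\le S)$, both classes have capacity exactly $\psi^{-1}(C)$ whenever Theorem 2 applies.

| Case | $S(m)$ | $L(R,n)$ | $\phi(m)\sim$ | $\psi(R)$ | Rate achieved in [1] | $\psi^{-1}(C)$ |
|---|---|---|---|---|---|---|
| 1 | $c\in\mathbb N$ | $2^{Rn}$ | $\log m$ | $R$ | $C$ | $C$ |
| 2 | $cm^\beta$ | $2^{Rn}$ | $(1+\beta)\log m$ | $(1+\beta)R$ | $\frac{C}{1+2\beta}$ | $\frac{C}{1+\beta}$ |
| 3 | $cm^{\log m}$ | $2^{R\sqrt n}$ | $(\log m)^2$ | $R^2$ | $\sqrt{C/2}$ | $\sqrt C$ |
| 4 | $c2^{m^{1/b}}$ | $Rn^b$ | $m^{1/b}$ | $R^{1/b}$ | $\frac{C}{3\lfloor 3/C+1\rfloor^{b-1}}$ | $C^b$ |
| 5 | $c2^{m/\log m}$ | $Rn\log n$ | $m/\log m$ | $R$ | $C/2$ | $C$ |
| 6 | $c2^{\gamma m}$ | $Rn$ | $\gamma m$ | $\gamma R$ | $C$ | $C/\gamma$ |

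*Table I. The six cases, with $c>0$, $\beta>0$, $b>1$ and $0<\gamma\le1$. As in [1], the converse in Case 6 is asserted for $\gamma<1$. With that restriction, $S(m)\le 2^{m-1}$ holds in every row for large $m$.*

We make three remarks, none of which is used in the proofs.

- The last column consists of the upper bounds in [1, Theorem 2]. Each entry is at least the rate in [1, Theorem 1]; in Case 4 that rate is at most $(C/3)^b$. Both theorems of [1] therefore follow in full, and the gaps between them close.
- In the parametrization $S=2^{\kappa n}$, $m=2^{Rn}$ of [3], the code of Section IV works whenever $R+\kappa<C$. The construction in [3] requires $R+2\kappa<C$.
- Finiteness of $\mathcal X$ is implicit in [1], whose proof uses $|\mathcal X|^n$, and the converse is false without it. Suppose each use of an input $x\in\mathbb N$ outputs a fresh uniform $U\in[0,1]$ together with its $x$-th binary digit. Then $C\le1$, yet repeating $x$ for $n$ uses identifies arbitrarily many messages with error $2^{-n}$.

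## IV. Proof of achievability

Each message $i$ is given a set $A_i$ of codewords, and the transmitter sends a random element of it. The decoder of [1] accepts the entire union of the sets $A_i$ with $f(i)=1$. We allow this union to accept a few messages wrongly, and then remove them by applying the same construction to them.

The proposition below is the one-probe scheme of [9], with a worse dependence on the error $1/t$ that does not affect rates. The recursion is a closed form of the iterative relabeling for that scheme described in [10, Section 2]. The use of graphs of random functions as codeword sets goes back to [11].

**Proposition 1.** *Let $m,S,t$ be positive integers, and put $d=2m+1$ and $\mathcal Z=[d]\times[4^tS]$. There are $d$-element sets $A_i\subseteq\mathcal Z$, $i\in\{0,1\}^m$, with the following property. For every $F\subseteq\{0,1\}^m$ with $|F|\le S$, some $B_F\subseteq\mathcal Z$ satisfies*
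$$|A_i\setminus B_F|\le d/t\ \text{ for } i\in F,\qquad |A_i\cap B_F|\le d/t\ \text{ for } i\notin F.\tag{2}$$

*Proof.* Let the $A_i$ be the graphs of independent, uniformly random functions $[d]\to[4^tS]$. Put
$$A(F)=\bigcup_{i\in F}A_i,\qquad F'=\{i\notin F:\ |A_i\cap A(F)|>d/t\}.$$

Fix $F$ of size $s\in[S]$ and condition on $(A_i)_{i\in F}$. For $i\notin F$, the $d$ points of $A_i$ fall in $A(F)$ independently, each with probability at most $4^{-t}$. A union bound over subsets of $[d]$ shows that $i\in F'$ with probability at most $2^d(4^{-t})^{d/t}=2^{-d}$. These events are conditionally independent for different $i$, so $\Pr(|F'|\ge s)\le2^{ms}2^{-ds}$.

There are at most $2^{ms}$ sets $F$ of size $s$, and
$$\sum_{s=1}^S2^{2ms}2^{-ds}=\sum_{s=1}^S2^{-s}<1.$$
We may therefore fix the $A_i$ so that $|F'|<|F|$ whenever $1\le|F|\le S$.

Now define recursively
$$B_\emptyset=\emptyset,\qquad B_F=A(F)\setminus B_{F'}.$$
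We prove (2) by induction on $|F|$. It is trivial for $F=\emptyset$. Otherwise it holds for $F'$, and there are three cases.

- If $i\in F$, then $i\notin F'$, so $|A_i\setminus B_F|=|A_i\cap B_{F'}|\le d/t$.
- If $i\in F'$, then $|A_i\cap B_F|\le|A_i\setminus B_{F'}|\le d/t$.
- If $i\notin F\cup F'$, then $|A_i\cap B_F|\le|A_i\cap A(F)|\le d/t$. ∎

*Proof of Theorem 1.* Fix $\lambda_1,\lambda_2>0$ and $0<R<\psi^{-1}(C)$. Choose $t$ with $2/t\le\min(\lambda_1,\lambda_2)$, and apply Proposition 1 with $m=m_n(R)$ and $S=S(m)$.

**Construction of the code.** By (1), $\frac1n\log|\mathcal Z|\to\psi(R)<C$. For large $n$, (T1) thus provides a transmission code $(u_z,E_z)_{z\in\mathcal Z}$ with maximal error at most $1/t$. To encode $i$, draw $z$ uniformly from $A_i$ and send $u_z$. To decode $f$, use
$$D_f=\bigcup_{z\in B_F}E_z,\qquad F=f^{-1}[1].$$

**Error probability.** The output misses $E_z$ with probability at most $1/t$. When it lies in $E_z$, the decoder answers $\mathbf 1\{z\in B_F\}$. By (2), this bit differs from $f(i)$ with probability at most $1/t$. Both errors are therefore at most $2/t$, and $m>L(R,n)$. ∎

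## V. Proof of the converse

On a noiseless channel with $M$ outputs, different functions need different decoding sets, so $|\mathcal F|\le2^M$. We make the same count on a noisy channel, by showing that the decoding sets need only be inspected at $O(nM^*(n,\epsilon))$ outputs.

Fix $n$. Let $w_x$ be the density of $W(\cdot|x)$ with respect to the finite measure $\sum_{x'}W(\cdot|x')$, against which all integrals are taken. For finite $\mathcal Y$, one may read $w_x(y)$ as $W(y|x)$ and integrals as sums.

The first step finds the distribution from which to draw the outputs. It is a maximal-code argument in the spirit of Feinstein [12], in the greedy form used by Barman and Fawzi [13].

**Lemma 1.** *For every $\epsilon\in(0,1)$ there is a function $g\ge0$ on $\mathcal Y^n$ such that*
$$1\le\int g\le M^*(n,\epsilon)\qquad\text{and}\qquad\int\min(w_x,g)>\epsilon\quad\text{for all }x\in\mathcal X^n.$$

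*Proof.* For a list of words $u_1,\dots,u_M$, put $g=\max_kw_{u_k}$, so that $1\le\int g\le M$. Maximum-likelihood decoding of the list has average success probability $\frac1M\int g$. Hence every list with $\int g\ge(1-\epsilon)M$ has $M\le M^*(n,\epsilon)$. Lists of length one qualify, so we can take a longest such list. If some $x$ had $\int\min(w_x,g)\le\epsilon$, then
$$\int\max(w_x,g)=1+\int g-\int\min(w_x,g)\ge(1-\epsilon)(M+1),$$
and $x$ could be appended to the list. ∎

The next proof truncates the channel against one fixed reference measure, as in [7]. It then tells sets apart by their traces on a random sample, an idea familiar from Dudley's packing bound [14].

**Proposition 2.** *Let $\lambda_1+\lambda_2<\epsilon<1$ and $\eta=(\epsilon-\lambda_1-\lambda_2)/2$. For any class $\mathcal F$, every $(n,m,\mathcal F,\lambda_1,\lambda_2)$ BFC code satisfies*
$$\log|\mathcal F|\le2+4\eta^{-2}M^*(n,\epsilon)\ln\big(4|\mathcal X|^n\big).$$

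*Proof.* Take $g$ from Lemma 1, and put $T=\int g$, $v_x=\min(w_x,g)$ and $V_x(D)=\int_Dv_x$. The measure $V_x$ is at most $W(\cdot|x)$ and has total mass greater than $\epsilon$. Therefore
$$\sum_xQ_i(x)V_x(D_f)\ \begin{cases}\le\lambda_2&\text{if }f(i)=0,\\ >\epsilon-\lambda_1=\lambda_2+2\eta&\text{if }f(i)=1.\end{cases}\tag{3}$$

Let $N=\lceil4T\eta^{-2}\ln(4|\mathcal X|^n)\rceil$. Draw $Y_1,\dots,Y_N$ independently with density $g/T$, and set
$$\widehat V_x(D)=\frac1N\sum_{k=1}^N T\,\frac{v_x(Y_k)}{g(Y_k)}\,\mathbf 1\{Y_k\in D\}.$$
The summands lie in $[0,T]$ and have mean $V_x(D)\le1$. The Chernoff bound (see the Appendix) gives
$$\Pr\big(|\widehat V_x(D)-V_x(D)|\ge\eta\big)\le2e^{-N\eta^2/(4T)}\le\frac1{2|\mathcal X|^n}.$$

Call $f$ *good* if $|\widehat V_x(D_f)-V_x(D_f)|<\eta$ for all $x\in\mathcal X^n$. Each $f$ is good with probability at least $1/2$, so we can fix a sample for which at least half of $\mathcal F$ is good. By (3), every good $f$ satisfies, for all $i$,
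$$f(i)=1\iff\sum_xQ_i(x)\widehat V_x(D_f)>\lambda_2+\eta.$$
The right side depends on $f$ only through the $N$ bits $\mathbf 1\{Y_k\in D_f\}$. There are thus at most $2^N$ good functions, and $\log|\mathcal F|\le N+1$. The claim follows from $T\le M^*(n,\epsilon)$. ∎

*Proof of Theorem 2.* For $1\le S\le2^{m-1}$ we have $m-\log S\ge1$, and hence $(m-\log S)(1+\log S)\ge m$. Together with $\binom{2^m}{S}\ge(2^m/S)^S$, this gives
$$\log|\mathcal F_m(S)|\ge S(m-\log S)\ge\frac{mS}{1+\log S}.$$
So, as $m\to\infty$,
$$\log\log|\mathcal F_m(S)|\ge\phi(m)-\log\big(1+\phi(m)\big)=(1-o(1))\,\phi(m).\tag{4}$$

Suppose that $R>0$ and that some rate larger than $R$ is achievable. Fix $\delta>0$, take $\epsilon$ from (T2), and let $\lambda_1=\lambda_2=\epsilon/4$. For all large $n$ there is a code with these errors and with $m\ge m_n(R)$. Since $\phi$ is eventually increasing, (1) gives $\phi(m)\ge(1-o(1))\,n\psi(R)$.

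Along the infinitely many $n$ of (T2), inequality (4) and Proposition 2 now yield
$$(1-o(1))\,n\psi(R)\le\log\log|\mathcal F_m(S)|\le n(C+\delta)+O(\log n).$$
Thus $\psi(R)\le C+\delta$ for every $\delta>0$, and so $R\le\psi^{-1}(C)$. ∎

**Remark.** For a discrete memoryless channel, $\frac1n\log M^*(n,\epsilon)\to C$ for every $\epsilon\in(0,1)$ [15]. Proposition 2 then gives $\log\log|\mathcal F|\le nC+o(n)$ for all fixed $\lambda_1+\lambda_2<1$. Taking $\mathcal F=\mathcal F_m(1)$ recovers the strong converse for identification that [1] takes as an input.

## Appendix: The Chernoff bound

Let $Z_1,\dots,Z_N$ be independent copies of $Z\in[0,T]$ with mean $a\le1$, and let $0<\eta\le1$. Then $|Z-a|\le T$ and $\operatorname{Var}Z\le\mathbb EZ^2\le T$. Put $\theta=\eta/(2T)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb E\,e^{\pm\theta(Z-a)}\le e^{\theta^2T}$. Markov's inequality, applied with each sign, gives
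$$\Pr\Big(\Big|\frac1N\sum_kZ_k-a\Big|\ge\eta\Big)\le2e^{N(\theta^2T-\theta\eta)}=2e^{-N\eta^2/(4T)}.$$
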